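# Causally Coherent Priors for Bayesian Optimisation over Policy Scopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual causal Bayesian optimisation gives each of $m$ policy scopes an independent Gaussian process. Its regret bound is of order $\sqrt{mT}$, and $m$ can be exponential in the size of the causal graph. We ask which Gaussian priors on the rewards of the scopes can come from a single causal model. For sparse graphs with discrete variables or analytic mechanisms, and with arbitrary hidden confounders, only polynomially many scopes can have independent rewards of non-negligible variance. More generally, every Gaussian prior coherent with a causal model has information gain $O(\sqrt{JDT})$, where $D$ measures the size of the mechanisms and $J$ counts the values of the confounded contexts. We derive a regret bound of order $\sqrt{\log A}\,(JD)^{1/4}T^{3/4}$, where $A$ is the total number of actions over all scopes. This rate is optimal up to logarithmic factors. Without Gaussianity, the regret can stay linear for exponentially many steps.

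## 1 Introduction

An agent acting on a causal system must decide which variables to control and which to consult. This choice is a mixed policy scope (Lee & Bareinboim, 2020). Under hidden confounding, leaving a variable alone can be better than every way of setting it. The number $m$ of possibly-optimal scopes (POMPSs) can then be exponential, even in a graph of bounded in-degree.

Arsenyan et al. (2023) optimise over these scopes by modelling their reward functions $f_1,\dots,f_m$ as independent Gaussian processes (GPs). Their algorithm first plays every scope once, and its worst-case guarantee is of order $\sqrt{mT}$ times a kernel-dependent factor. The guarantee is therefore informative only for $T\gg m$.

However, all the $f_i$ are computed from one structural causal model (SCM). *Can they be independent? If not, which Gaussian priors are possible, and how hard is optimisation under the worst of them?* Our contributions are as follows.

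- Once $m$ exceeds a multiple of the size of the mechanisms, an independent draw is the reward function of an SCM only with probability $e^{-\Omega(m)}$ (Theorem 1).
- Every Gaussian prior that produces such a reward function with probability $1/2$ has information gain of order at most $\sqrt T$, with no factor of $m$ (Theorem 2).
- Under every such prior, a posterior sampling algorithm has regret of order $T^{3/4}$, with logarithmic dependence on the numbers of scopes and actions (Theorem 3). It observes only contexts and rewards, and needs neither identifiability nor Gaussian noise.
- The rate is optimal in all its parameters up to logarithmic factors (Theorem 4), and fails for non-Gaussian priors (Proposition 1).

**Notation.** We write $\mathfrak X_V$ for the domain of a variable $V$, $\mathbf{PA}_V$ for its observed parents, and $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{clip}$ is the projection onto $[-1,1]$. The letters $\mathsf c,\mathsf C$ denote positive universal constants that may change between occurrences.

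## 2 Background

**Preliminaries.** An SCM on an acyclic graph $\mathcal G$ consists of latent variables $\mathbf U$, with an arbitrary joint law, and of equations $V=\varphi_V(\mathbf{PA}_V,\mathbf U_V)$ for $V\in\mathbf V$. We may assume that the real-valued reward $Y$ has no children. The context $\mathbf C$ is a set of non-intervenable variables closed under taking observed parents, so its law $P$ is unaffected by interventions. Put $\mathbf W=\mathbf V\setminus(\mathbf C\cup\{Y\})$.

Scope $i\in[m]$ has a finite nonempty set $\mathcal A_i$ of actions. Usually an action is a value for the variables that the scope controls. It may also be a mixed policy that sets them from other variables, including variables affected by earlier interventions. Let $\mathcal A$ be the disjoint union of the $\mathcal A_i$, and put $A=|\mathcal A|$ and $\mathcal Z=\mathcal A\times\mathfrak X_{\mathbf C}$.

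For $z=(a,\mathbf c)$, we write $\mathbb E[\,\cdot\mid z]$ for the expectation under action $a$ given $\mathbf C=\mathbf c$. The *reward function* is $f(z)=\mathbb E[Y\mid z]$, and $f_i$ is its restriction to scope $i$. Set
$$\mu_i=\int\max_{a\in\mathcal A_i}f(a,\mathbf c)\,P(d\mathbf c),\qquad \mu^*=\max_i\mu_i .$$

> At step $t$, the agent chooses a scope $i_t$ and a map $\pi_t:\mathfrak X_{\mathbf C}\to\mathcal A_{i_t}$. The environment draws fresh latent variables, reveals $\mathbf C_t$, applies $\pi_t(\mathbf C_t)$ and reveals $Y_t$. The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\mu^*-\int f(\pi_t(\mathbf c),\mathbf c)\,P(d\mathbf c)\ge0$.

This is the protocol of Arsenyan et al., except that action sets are finite and every scope sees all of $\mathbf C$. A function $f_i$ may ignore some coordinates of the context.

**Responses.** For a latent value $\mathbf u$, let $y_{\mathbf u}(a,\mathbf c)$ be the value of $Y$ computed from the equations when $\mathbf C$ is set to $\mathbf c$ and $a$ is applied. We call $y_{\mathbf u}$ a *response*. Let $\nu_{\mathbf c}$ be the conditional law, given $\mathbf C=\mathbf c$, of the latent parents of $\mathbf W\cup\{Y\}$. Then $Y$ given $z=(a,\mathbf c)$ is distributed as $y_{\mathbf U}(z)$ with $\mathbf U\sim\nu_{\mathbf c}$.

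We fix a class $\mathcal M$ of SCMs with common graph and domains. We also fix a partition of $\mathfrak X_{\mathbf C}$ into $J$ cells such that, in every model of $\mathcal M$, the law $\nu_{\mathbf c}$ is constant on each cell. For finite contexts, $J=|\mathfrak X_{\mathbf C}|$ always works. If the contexts are not confounded with the other variables, then $J=1$, whatever their domain. Confounding within $\mathbf W\cup\{Y\}$ is unrestricted.

**Definition 1 (Response dimension).** Consider families of $N$ linear spaces of functions on $\mathcal Z$, each of dimension at most $d\ge1$, such that every response of every model in $\mathcal M$ is within uniform distance $\eta$ of one of the spaces. We denote by $D_\eta$ the least value of $d+\log N$ over these families.

**Lemma 1.** (a) If all variables other than $Y$ have finite domains, then
$$D_0\le|\mathfrak X_{\mathbf{PA}_Y}|+\sum_{V\in\mathbf W}|\mathfrak X_{\mathbf{PA}_V}|\log|\mathfrak X_V|.$$

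(b) Let the variables be real. Suppose that $\varphi_V(\cdot,\mathbf u)$ always belongs to a class $\mathcal H_V$, up to an additive constant when $V=Y$. Suppose that these functions and the rules used by actions are $L$-Lipschitz for the maximum norm, with $L\ge1$. If $\mathcal H_V$ contains a uniform $\epsilon$-net of size $e^{H_V(\epsilon)}$, then with $v=|\mathbf W|+1$,
$$D_\eta\le2+\sum_{V\in\mathbf W\cup\{Y\}}H_V\big(\eta/(vL^v)\big).$$

For bounded in-degrees and alphabets, $D_0=O(|\mathbf V|)$. Now take bounded in-degrees, variables in $[0,1]$, and mechanisms with bounded analytic extensions to a fixed complex neighbourhood. Then $H_V(\epsilon)$ is polylogarithmic in $1/\epsilon$ (Kolmogorov & Tikhomirov, 1959), so $D_\eta$ is polynomial in $|\mathbf V|$ and $\log(1/\eta)$.

**Example.** The *ladder* has binary intervenable variables $X_1,\dots,X_n$, binary mediators $W_1,\dots,W_n$ and no context. Its edges are $X_j\to W_j$, $W_j\to W_{j+1}$ and $W_n\to Y$, and one latent variable is a parent of every node. Lemma 1 gives $D_0\le4n+2$. Yet every subset of the $X_j$ is a POMPS (Appendix B.1), so $m=2^n$ and $A=3^n$.

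## 3 Proposed algorithm

**High-level description.** The algorithm keeps one posterior for all scopes, starting from a joint Gaussian prior $Q$ on $f$. In an SCM, the law of the noise is unknown and may depend on $f$, so the usual GP update need not be valid. We therefore round each reward to a random sign. Up to a negligible clipping error, the law of this sign depends only on $f$. The resulting posterior is not Gaussian, but it is at least as concentrated as a GP posterior with noise level $2B$, where $B$ is defined below.

**Algorithm 1.** The inputs are $Q$, a horizon $T\ge2$ and a reward scale $\sigma$. Put $B=2\sigma\sqrt{\log T}$ and $\psi(v)=\frac12(1+v)\mathbf 1\{|v|\le1\}$. Ties are broken in a fixed order. For $t=1,\dots,T$:

1. Draw $\tilde f_t$ from $Q_t(df)\propto\prod_{\ell<t}\psi\big(\varepsilon_\ell f(Z_\ell)/B\big)\,Q(df)$.
2. Choose $i_t$ maximising $\sum_{\ell<t}\max_{a\in\mathcal A_i}\tilde f_t(a,\mathbf C_\ell)$.
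3. Play $\pi_t(\mathbf c)=\arg\max_{a\in\mathcal A_{i_t}}\tilde f_t(a,\mathbf c)$, and set $Z_t=(\pi_t(\mathbf C_t),\mathbf C_t)$.
4. Observe $Y_t$ and draw $\varepsilon_t\in\{-1,1\}$ with mean $\operatorname{clip}(Y_t/B)$.

## 4 Regret bounds for coherent priors

We first show that a large number of scopes cannot be independent.

**Theorem 1.** Let $f_1,\dots,f_m$ be independent centred GPs. Suppose that each scope $i$ has a point $z_i$ with prior variance in $[\kappa_0,\kappa_1]$, where $\kappa_0>0$. Put $\rho=\kappa_0/(\kappa_1+2\sigma^2)$ and $\eta=\sqrt{\kappa_0}/3$. If $m\ge96JD_\eta/\rho$, then the probability that $f$ is the reward function of a model in $\mathcal M$ with $\max_i\operatorname{Var}(Y\mid z_i)\le\sigma^2$ is at most $2e^{-\rho m/64}$.

On the ladder, with constant variances, this probability is doubly exponentially small in $n$. We therefore replace independence by the requirement that the prior describe a causal model.

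**Assumption 1 (Gaussian prior).** The space $\mathfrak X_{\mathbf C}$ is compact and metric, and $f$ is a centred GP on $\mathcal Z$ with continuous paths and known law $Q$.

**Assumption 2 (Causal coherence).** On an event $\Omega$ of probability at least $1/2$, the data come from a model in $\mathcal M$ that has reward function $f$, has context law $P$, and satisfies $\mathbb E[e^{Y^2/\sigma^2}\mid z]\le2$ for all $z$. The law $P$ is non-random and unknown.

For instance, with finite domains, both assumptions hold if one places any centred GP of bounded variance on the mechanism of $Y$ and fixes the rest of the model (Appendix B.2). In general, all the mechanisms may be random.

From now on $D=D_{\sigma/\sqrt T}$. The maximum information gain at noise level $s$ is $\gamma_T(s)=\sup\frac12\log\det(\mathbf I+s^{-2}\boldsymbol K)$, where $\boldsymbol K$ ranges over the covariance matrices of $(f(z_1),\dots,f(z_T))$.

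**Theorem 2.** Under Assumptions 1 and 2, every such matrix satisfies $\operatorname{tr}\boldsymbol K^{1/2}\le180\,\sigma\sqrt{JDT}$. Consequently,
$$\gamma_T(s)\le90\,(\sigma/s)\sqrt{JDT}.$$

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathbb E[R_T\mid\Omega]\le\mathsf C\,\sigma\sqrt{\log(2A)}\;(JD\log T)^{1/4}\,T^{3/4}.$$

**Theorem 4.** Let $n\le d$, $J$ and $T$ be positive integers with $Jd\le T\le2^{n-4}$. There is a graph with $n$ binary intervenable variables, a $J$-valued context and $D_0\le\mathsf Cd$, together with a prior satisfying Assumptions 1 and 2 with $\sigma=4$, such that every algorithm has
$$\mathbb E[R_T\mid\Omega]\ge\frac{\mathsf c}{(\log T)^{3/2}}\min\big\{T,\ \sqrt n\,(Jd)^{1/4}T^{3/4}\big\}.$$
Here the scopes are all subsets of the intervenable variables, and the actions are all $3^n$ hard interventions. For $J=1$, the bound also holds with a single action per scope.

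**Proposition 1.** On the ladder, for every $T$, there is a non-Gaussian prior on SCMs with $|Y|=1$ under which every algorithm has $\mathbb E R_T\ge\frac1{16}\min\{T,\sqrt{2^nT}\}$.

On the ladder, Theorem 3 gives regret $\tilde O(\sigma n^{3/4}T^{3/4})$ under every coherent Gaussian prior. The average regret is thus small after roughly $n^3$ steps, when almost none of the $2^n$ scopes has been tried. Proposition 1 shows that the causal structure alone does not allow this. Gaussianity alone does not allow it either, since an independent prior gives no information about untried scopes.

Theorem 2 implies that the $j$-th eigenvalue of $\boldsymbol K/T$ is at most $\mathsf C\sigma^2JD/j^2$. Coherence therefore forces quadratic eigendecay across scopes. Theorem 4 shows that the resulting exponent $3/4$ is unavoidable, even when the only decision is the scope. The exponent is due to hidden confounding: in discrete models without confounders, the same algorithm attains the exponent $1/2$ (Appendix B.2).

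Continuous actions can be replaced by a grid. For actions in $[0,1]^p$ and mesh $1/T$, this gives $\log A\le\log m+p\log(T+1)$. If $f$ is $L$-Lipschitz in the action for the maximum norm, the grid adds at most $L$ to the regret.

The results have three limitations. First, $J$ can be large when many contexts are confounded. Second, some restriction on the mechanisms is necessary: with real variables and merely measurable mechanisms, the independent prior is realisable on the ladder (Appendix B.2). Third, Theorem 3 is a statistical guarantee, and steps 2 and 3 of the algorithm may be computationally expensive.

## 5 Related Work

The closest work is that of Arsenyan et al. (2023), who also raise the problem of sharing information between POMPSs. Theorem 1 does not contradict their regret bound, which concerns $m$ independent functions. It limits when such functions can describe a causal model, and it says nothing about the small values of $m$ in their experiments.

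Several methods construct a particular coupling between interventions. Aglietti et al. (2020) build a multi-task GP under graphical conditions. Javidian (2026) obtains a finite-rank kernel and logarithmic information gain for identifiable linear Gaussian models. Theorem 2 instead constrains every coherent kernel, without linearity or identifiability.

Lu et al. (2020) avoid a polynomial dependence on the number of actions when the law of the parents of $Y$ under each action is known. Sussex et al. (2023) and Elahi et al. (2026) observe the intermediate variables and exclude hidden confounders. We know of no earlier regret bound that is polynomial in the size of a sparse graph and holds for all coherent Gaussian priors, with unrestricted confounding and no intermediate observations.

Several of our tools are borrowed.

- Response functions are due to Balke & Pearl (1994), and parity constructions for possibly-optimal sets to Lee & Bareinboim (2018).
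- Pairing $\mathbf g$ with $\boldsymbol K^{1/2}\mathbf g$ is a form of trace duality (Pisier, 1989). Bounds on information in terms of Gaussian width are also known; see Mourtada (2023).
- Random rounding of rewards appears in Agrawal & Goyal (2012).
- Our analysis of posterior sampling follows Russo & Van Roy (2014) and Takeno et al. (2024). Zhu et al. (2026) use strong log-concavity for a similar purpose in linear bandits.
- The lower bounds use the change of measure of Auer et al. (2002) and a sum of bandit problems, as in Cohen et al. (2017). The new step is to realise a Gaussian prior with about $\sqrt{JdT}$ independent coordinates by a causal model of size $d$.

## 6 Conclusion

The reward functions of different scopes are averages of the same low-complexity responses. Under a Gaussian prior, this forces the scopes to share information, and the worst-case regret is of order $\sqrt{\log A}\,(JD)^{1/4}T^{3/4}$ up to logarithmic factors. It remains open to determine the optimal rate on each fixed graph, and to decide when it can be attained in polynomial time.

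# Appendix

## A Main theoretical results

### A.1 Geometry of reward functions

**Proof of Lemma 1.** (a) There are at most $N=\prod_{V\in\mathbf W}|\mathfrak X_V|^{|\mathfrak X_{\mathbf{PA}_V}|}$ possibilities for the tables $(\varphi_V(\cdot,\mathbf u))_{V\in\mathbf W}$. These tables determine the value of $\mathbf{PA}_Y$ as a function of $z$. The response is a function of that value, so it lies in a linear space of dimension at most $|\mathfrak X_{\mathbf{PA}_Y}|$ determined by the tables.

(b) Replace each mechanism by a nearest point of its $\epsilon$-net, keeping the additive constant of $Y$. Fix $z$ and order the variables topologically in the graph modified by its action. The errors satisfy $e_j\le L\max_{i<j}e_i+\epsilon$, so the error in $Y$ is at most $vL^v\epsilon$. For each choice of net points, take the span of the resulting response and the constant function. ∎

**Lemma 2.** Fix $z_1,\dots,z_T\in\mathcal Z$ and $\eta\ge0$. There is a 1-Lipschitz function $M:\mathbb R^T\to[0,\infty)$ such that, for every model in $\mathcal M$ and every $\mathbf g\in\mathbb R^T$,
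$$\sum_tg_tf(z_t)\le M(\mathbf g)\Big(\sum_t\mathbb E[Y^2\mid z_t]\Big)^{1/2}+\eta\sqrt T\,\|\mathbf g\|.\tag{1}$$
If $\mathbf g$ is standard Gaussian, then $\mathbb EM(\mathbf g)\le\sqrt{3JD_\eta}$.

**Proof.** Take an optimal family in Definition 1. Split $[T]$ according to the cell containing the context of $z_t$. For each cell, choose one of the $N$ spaces and evaluate its functions at the corresponding points. The direct sums over cells form at most $N^J$ subspaces $\mathcal L\subset\mathbb R^T$, each of dimension at most $Jd$.

Let $\Pi_{\mathcal L}$ be the orthogonal projections, and put $M(\mathbf g)=\max_{\mathcal L}\|\Pi_{\mathcal L}\mathbf g\|$. Each norm is 1-Lipschitz and has mean at most $\sqrt{Jd}$. Gaussian concentration and the sub-Gaussian maximal inequality give
$$\mathbb EM(\mathbf g)\le\sqrt{Jd}+\sqrt{2J\log N}\le\sqrt{3JD_\eta}.$$

Now fix a model. For each cell, draw one latent value from the law $\nu_{\mathbf c}$ of that cell. Let $\mathbf y\in\mathbb R^T$ have as its $t$-th coordinate the response at $z_t$ of the value drawn for the cell of $z_t$. Then $\mathbb E\mathbf y=(f(z_t))_t$ and $\mathbb E\|\mathbf y\|^2=\sum_t\mathbb E[Y^2\mid z_t]$.

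Every realisation of $\mathbf y$ is within distance $\eta\sqrt T$ of some $\mathcal L$. Hence
$$\langle\mathbf g,\mathbf y\rangle=\langle\Pi_{\mathcal L}\mathbf g,\mathbf y\rangle+\langle\mathbf g,\mathbf y-\Pi_{\mathcal L}\mathbf y\rangle\le M(\mathbf g)\|\mathbf y\|+\eta\sqrt T\|\mathbf g\|.$$
Taking the expectation over $\mathbf y$ proves (1). ∎

Since (1) holds for every $\mathbf g$, we may apply it to the Gaussian vector that generates the prior draw.

### A.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Write $f(z_i)=\sqrt{v_i}\,g_i$, where $v_i\in[\kappa_0,\kappa_1]$ and $\mathbf g$ is standard Gaussian in $\mathbb R^m$. If $f$ is the reward function of a model as in the statement, then (1) gives
$$\sqrt{\kappa_0}\|\mathbf g\|^2\le M(\mathbf g)\big(\kappa_1\|\mathbf g\|^2+m\sigma^2\big)^{1/2}+\eta\sqrt m\|\mathbf g\|.$$
Except with probability $e^{-m/16}$, we have $m\le2\|\mathbf g\|^2$. Since $\eta\sqrt2\le\sqrt{\kappa_0}/2$, we then obtain
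$$M(\mathbf g)\ge\tfrac12\sqrt\rho\,\|\mathbf g\|\ge R:=\sqrt{\rho m/8}.$$
The condition on $m$ gives $\mathbb EM\le R/2$. By Gaussian concentration, $\mathbb P(M\ge R)\le e^{-R^2/8}=e^{-\rho m/64}$. Since $\rho\le1$, the claim follows. ∎

**Proof of Theorem 2.** On $\Omega$, Jensen's inequality gives $\mathbb E[Y^2\mid z]\le\sigma^2$. Put $H(\mathbf g)=\sigma\sqrt TM(\mathbf g)+\sigma\|\mathbf g\|$. By Lemma 2 with $\eta=\sigma/\sqrt T$, the closed set
$$\mathcal K=\{\mathbf v\in\mathbb R^T:\langle\mathbf g,\mathbf v\rangle\le H(\mathbf g)\text{ for all }\mathbf g\}$$
has $\mathcal N(0,\boldsymbol K)$-measure at least $1/2$.

Let $\mathbf g$ be standard Gaussian and define
$$E=\{\boldsymbol K^{1/2}\mathbf g\in\mathcal K\},\qquad S=\mathbf g^\intercal\boldsymbol K^{1/2}\mathbf g,\qquad\theta=\operatorname{tr}\boldsymbol K^{1/2}.$$
We may assume $\theta>0$. We have $\mathbb P(E)\ge1/2$, and $S\le H(\mathbf g)$ on $E$. Therefore
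$$\mathbb E[S\mathbf 1_E]\le\mathbb EH(\mathbf g)\le(\sqrt3+1)\,\sigma\sqrt{JDT}.$$

Let $a_j$ be the eigenvalues of $\boldsymbol K^{1/2}$. For $u>0$,
$$\mathbb Ee^{-uS}=\prod_j(1+2ua_j)^{-1/2}\le(1+2u\theta)^{-1/2}.$$
Markov's inequality with $u=1/(2x\theta)$ yields $\mathbb P(S\le x\theta)\le\sqrt{ex}$. Hence
$$\mathbb E[S\mathbf 1_E]\ge\theta\int_0^{1/(4e)}\big(\tfrac12-\sqrt{ex}\big)\,dx=\frac{\theta}{24e}.$$
The first claim follows because $24e(\sqrt3+1)<180$. The second follows from $\log(1+x^2)\le x$, applied to $x=a_j/s$. ∎

### A.3 Proof of Theorem 3

Let $\bar f_t$ be the mean function of $Q_t$. Let $\sigma_t^2(z)$ be the usual GP posterior variance after observations at $Z_1,\dots,Z_{t-1}$ with noise variance $4B^2$. Put $\xi_t=(f-\bar f_t)/\sigma_t$, with $0/0=0$.

**Lemma 3.** For every $\mathbf c$, we have $\mathbb E_{Q_t}\max_{a\in\mathcal A}\xi_t(a,\mathbf c)^2\le4\log(2A)$.

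**Proof.** Consider the centred Gaussian law
$$Q_t'(df)\propto\exp\Big(-\sum_{\ell<t}\frac{f(Z_\ell)^2}{8B^2}\Big)Q(df),$$
whose variance function is $\sigma_t^2$. For $\varepsilon=\pm1$, the function $v\mapsto\log\psi(\varepsilon v/B)+v^2/(8B^2)$ is concave, since its second derivative on $(-B,B)$ is $-(B+\varepsilon v)^{-2}+(2B)^{-2}\le0$. Thus the law of $(f(Z_1),\dots,f(Z_{t-1}),f(z))$ under $Q_t$ has a log-concave density with respect to its law under $Q_t'$.

We use the following theorem of Hargé (2004). If a probability measure $\nu$ has a log-concave density with respect to a centred Gaussian measure $\gamma$ on a Euclidean space, and $\bar x$ is the mean of $\nu$, then $\int\Phi(x-\bar x)\,d\nu\le\int\Phi\,d\gamma$ for every convex $\Phi$.

Applied on the support of the Gaussian law, it gives $\mathbb E_{Q_t}e^{\xi_t(z)^2/4}\le\sqrt2$. Summing over $a$ and using Jensen's inequality proves the lemma. ∎

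**Size of the prior.** On $\Omega$ we have $\|f\|_\infty\le\sigma$. Hence $\mathbb P(|f(z)|\le\sigma)\ge1/2$ for every $z$, which implies $\kappa:=\sup_z\operatorname{Var}f(z)\le8\sigma^2/\pi\le4B^2$. Gaussian isoperimetry gives $\mathbb P(\|f\|_\infty>\sigma+x)\le\frac12e^{-x^2/(2\kappa)}$. Integrating yields $\mathbb E\|f\|_\infty\le2\sigma$.

**An ideal experiment.** Draw $f\sim Q$ and, independently, i.i.d. contexts from $P$. Run Algorithm 1, but draw $\varepsilon_t=\pm1$ with probabilities $\psi(\pm f(Z_t)/B)$, and stop if $|f(Z_t)|>B$. Let $E_t$ be the event that the experiment has not stopped before step $t$. On $E_t$, the conditional law of $f$ given the history is exactly $Q_t$.

In the real experiment, on $\Omega$, we have $\mathbb P(|Y|>x\mid z)\le2e^{-x^2/\sigma^2}$. Therefore
$$\big|\mathbb E[\operatorname{clip}(Y/B)\mid z]-f(z)/B\big|\le\frac1B\int_B^\infty2e^{-x^2/\sigma^2}dx\le T^{-4}.$$
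Given the model, the two experiments can thus be coupled to agree except with probability $T^{-3}$. On $\Omega$, the ideal experiment never stops and $R_T\le2\sigma T$. Since $r_t\ge0$,
$$\mathbb E[R_T\mathbf 1_\Omega]\le\sum_{t\le T}\mathbb E^{\rm id}[r_t\mathbf 1_{E_t}]+2\sigma T^{-2}.\tag{2}$$

All further expectations refer to the ideal experiment. Let $i_t^f$ and $\pi_t^f$ be the choices that steps 2 and 3 would make if $\tilde f_t$ were equal to $f$. Then $r_t=r_{t,1}+r_{t,2}$, where
$$r_{t,1}=\mu^*-\mu_{i_t^f},\qquad r_{t,2}=\int\big[f(\pi_t^f(\mathbf c),\mathbf c)-f(\pi_t(\mathbf c),\mathbf c)\big]P(d\mathbf c).$$

**Bound on $r_{t,1}$.** The index $i_t^f$ maximises an empirical version of $\mu_i$ based on $t-1$ contexts independent of $f$. So $r_{t,1}$ is at most twice the largest of the $m$ empirical errors. For $t\ge2$, Hoeffding's lemma and the maximal inequality give
$$\mathbb E[r_{t,1}\mid f]\le2\|f\|_\infty\sqrt{2\log(2m)/(t-1)}.$$
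Also $r_{1,1}\le2\|f\|_\infty$. Hence $\sum_t\mathbb Er_{t,1}\le\mathsf C\sigma\sqrt{T\log(2m)}$.

**Bound on $r_{t,2}$.** Work on $E_t$, and write $\mathbb E_t$ for the expectation given the history. Conditionally, $f$ and $\tilde f_t$ are independent with law $Q_t$. Therefore
$$\mathbb E_tf(\pi_t(\mathbf c),\mathbf c)=\mathbb E_t\bar f_t(\pi_t(\mathbf c),\mathbf c)=\mathbb E_t\bar f_t(\pi_t^f(\mathbf c),\mathbf c).$$
By the Cauchy–Schwarz inequality, Lemma 3 and the equality in law of $\pi_t^f$ and $\pi_t$,
$$\mathbb E_tr_{t,2}=\mathbb E_t\int(\xi_t\sigma_t)(\pi_t^f(\mathbf c),\mathbf c)\,P(d\mathbf c)\le2\sqrt{\log(2A)\;\mathbb E_t\sigma_t^2(Z_t)}.$$

Let $\boldsymbol K$ be the prior covariance matrix at $Z_1,\dots,Z_T$, completed with arbitrary points if the experiment stops. By Srinivas et al. (2010, Lemma 5.3),
$$\sum_t\log\Big(1+\frac{\sigma_t^2(Z_t)}{4B^2}\Big)=\log\det\Big(\mathbf I+\frac{\boldsymbol K}{4B^2}\Big).$$
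Since $x\le2\log(1+x)$ on $[0,1]$, Theorem 2 gives
$$\sum_t\sigma_t^2(Z_t)\le16B^2\gamma_T(2B)\le720\,B\sigma\sqrt{JDT}.$$
A second application of the Cauchy–Schwarz inequality yields
$$\sum_t\mathbb E[r_{t,2}\mathbf 1_{E_t}]\le\mathsf C\sqrt{B\sigma\log(2A)}\,(JD)^{1/4}T^{3/4}.$$
Insert both bounds in (2), and use $m\le A$ and $\mathbb P(\Omega)\ge1/2$. ∎

### A.4 Proof of Theorem 4

**Parameters.** Put
$$r=\Big\lfloor\frac n{4+\log_2T}\Big\rfloor,\quad\ell_1=\Big\lfloor\log_2\frac dr\Big\rfloor,\quad\ell_2=4+\Big\lfloor\frac12\log_2\frac T{Jd}\Big\rfloor,\quad q=2^{\ell_1+\ell_2}.$$
Then $r\ge1$, $r(\ell_1+\ell_2)\le n$, $q\ge16$ and
$$4\sqrt{JdT}\le rJq\le16\sqrt{JdT}\le16T.$$
For a small universal constant $c_0\le1/4$, set
$$\lambda=\sqrt{2\log(640T)},\qquad\tau=\frac{c_0}\lambda\min\Big\{\frac1r,\ \frac{(Jd/T)^{1/4}}{\sqrt r}\Big\},\qquad s=2^{\ell_2/2}\tau\lambda.$$
These choices ensure that
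$$rs^2\le1,\qquad r\tau\lambda\le1,\qquad\frac{\tau^2\lambda^2T}{Jq}\le c_0^2.\tag{3}$$

**The prior.** The context is uniform on $[J]$. An intervenable variable that is left alone equals $0$, so every action produces an input in $\{0,1\}^n$. Form $r$ disjoint blocks of $\ell_1+\ell_2$ inputs. Write the value of block $b$ as $x_b=(x_b',x_b'')\in\{0,1\}^{\ell_1}\times\{0,1\}^{\ell_2}$.

Let the variables $F_b(x,c)$ be independent $\mathcal N(0,\tau^2)$, and let the reward function be $\sum_bF_b(x_b,c)$. The Walsh coefficients
$$\hat F_b(x',\alpha,c)=\sum_{x''}F_b(x',x'',c)(-1)^{\alpha\cdot x''},\qquad\alpha\in\{0,1\}^{\ell_2},$$
have law $\mathcal N(0,2^{\ell_2}\tau^2)$. Let $\Omega$ be the event that all $|F_b|\le\tau\lambda$ and all $|\hat F_b|\le s$. A union bound over at most $32T$ variables gives $\mathbb P(\Omega)\ge9/10$.

**The causal model.** Work on $\Omega$. A single latent variable is a parent of every node. Its independent components are the context $c$, uniform vectors $\alpha_b\in\{0,1\}^{\ell_2}$, uniform variables $\zeta_b\in[-1,1]$, and a standard Gaussian $G$. The non-intervenable nodes compute the reward as follows.

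1. For each $b$, a node with observed parents $x_b'$ equals $1$ if $\zeta_b\le\hat F_b(x_b',\alpha_b,c)/s$, and $-1$ otherwise.
2. A chain of $\ell_2$ binary nodes, each with two observed parents, multiplies this sign by $(-1)^{\alpha_b\cdot x_b''}$. Call the result $W_b$.
3. A balanced tree of ripple-carry adders computes the binary digits of the number of positive $W_b$. It uses $O(r)$ binary nodes of bounded in-degree.
4. The node $Y$ reads these digits and returns $s\sum_bW_b+G$.

By Lemma 1(a), $D_0\le\mathsf C(n+r2^{\ell_1}+r\ell_2+r)\le\mathsf Cd$.

Given the context and the inputs, the $W_b$ are independent. By Walsh inversion, $\mathbb EW_b=F_b(x_b,c)/s$, so the model has the prescribed reward function. By (3), the mean of $Y$ has absolute value at most $1$, and its centred part is sub-Gaussian with variance proxy $rs^2+1\le2$. Hence $\mathbb E[e^{Y^2/16}\mid z]\le e^{1/8}\sqrt2\le2$, and Assumption 2 holds with $\sigma=4$.

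**Information in one observation.** For the analysis, extend the observation law to every $F$ by giving $W_b$ the mean $\operatorname{clip}(F_b(x_b,c)/s)$. This changes nothing on $\Omega$.

If a sign $W$ has mean $v$, then $sW+G$ has density $e^{-s^2/2}(\cosh sy+v\sinh sy)$ with respect to $\mathcal N(0,1)$. Since $s\le1$, the $\chi^2$ divergence between the laws with means $v$ and $v'$ is at most
$$(v-v')^2\,\mathbb E\big[\sinh^2(sG)\,e^{s|G|}\big]\le\mathsf Cs^2(v-v')^2.$$
This also bounds the Kullback–Leibler divergence, and adding the other blocks cannot increase it. Thus changing one entry $F_b(x,c)$ by $\delta$ costs a divergence of at most $\mathsf C\delta^2$ at each step that uses this entry, and nothing at other steps.

**Regret in one block.** Fix $b$, $c$ and $t$. Let $\hat x$ be the value of block $b$ produced by $\pi_t(c)$. Define $0<h<h'$ by $\mathbb P(G>h)=1/q$ and $\mathbb P(G>h')=1/(2q)$.

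Let $\mathbb P^x$ be the law of the experiment conditioned on $F_b(x,c)>h\tau$. Let $\mathrm{KL}_x$ be the divergence of the law of the trajectory under $\mathbb P$ from its law under $\mathbb P^x$. Pinsker's and Jensen's inequalities give
$$\mathbb P\big(F_b(\hat x,c)>h\tau\big)=\frac1q\sum_x\mathbb P^x(\hat x=x)\le\frac1q+\Big(\frac1{2q}\sum_x\mathrm{KL}_x\Big)^{1/2}.\tag{4}$$

We obtain $\mathbb P^x$ by replacing $F_b(x,c)$ with an independent variable $F'$ that has the conditioned law. Let $N_x$ count the steps with context $c$ and block value $x$. Convexity and the chain rule give
$$\mathrm{KL}_x\le\mathsf C\,\mathbb E\big[N_x(F_b(x,c)-F')^2\big].$$
The sum $\sum_xN_x$ is independent of $(F,F')$ and has mean $T/J$. Both $\mathbb E\max_xF_b(x,c)^2$ and $\mathbb EF'^2$ are at most $4\tau^2\log(2q)\le2\tau^2\lambda^2$. Hence $\sum_x\mathrm{KL}_x\le\mathsf C\tau^2\lambda^2T/J$. By (3), the right side of (4) is at most $1/16+1/10$ when $c_0$ is small enough.

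On the other hand, $\mathbb P(\max_xF_b(x,c)>h'\tau)\ge1-e^{-1/2}>0.39$. So, with probability at least $0.12$, the event $\Omega$ holds and
$$\max_xF_b(x,c)-F_b(\hat x,c)\ge(h'-h)\tau.$$
The Gaussian hazard rate at $u\ge0$ is at most $u+1$, its integral over $[h,h']$ is $\log2$, and $h'\le\lambda$. Therefore $h'-h\ge\log2/(1+\lambda)$.

**Summation.** The regret $r_t$ is the sum over $b$, averaged over $c$, of these nonnegative differences. Thus
$$\mathbb E[R_T\mathbf 1_\Omega]\ge\frac{\mathsf c\,Tr\tau}\lambda\ge\frac{\mathsf c\,T}{\lambda^2}\min\big\{1,\sqrt r\,(Jd/T)^{1/4}\big\}.$$
Since $r\ge\mathsf cn/\log T$ and $\lambda^2\le\mathsf C\log T$, the bound follows.

When $J=1$, give scope $S$ only the action $\operatorname{do}(X_S=\mathbf 1)$. Every input is still produced by some action, so the proof is unchanged. ∎

## B Additional theoretical results

### B.1 Proof of Proposition 1

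Let $U_1,\dots,U_n$ be independent uniform bits, and put $W_0=1$. For $S\subset[n]$, define a model on the ladder as follows.

- For $j\notin S$, set $X_j=U_j$ and $W_j=W_{j-1}(-1)^{X_j+U_j}$.
- For $j\in S$, set $X_j=0$ and $W_j=W_{j-1}(-1)^{(1-X_j)U_j}$.
- Let $Y$ be a sign with conditional mean $\epsilon W_n$, where $\epsilon=\frac14\min\{1,\sqrt{m/T}\}$ and $m=2^n$.

Under $\operatorname{do}(X_S=\mathbf 1)$, we have $W_n=1$ and the mean reward is $\epsilon$. Under any other hard intervention, $W_n$ has an independent uniform sign as a factor, so the mean reward is $0$. In particular, $S$ is the unique optimal scope, and every subset is a POMPS.

Draw $S$ uniformly, and let $N_S$ count the plays of $\operatorname{do}(X_S=\mathbf 1)$. Let $\mathbb E_0$ refer to rewards that are all uniform signs. The divergence between this experiment and model $S$ is $-\frac12\log(1-\epsilon^2)\,\mathbb E_0N_S\le\epsilon^2\mathbb E_0N_S$. Pinsker's and Jensen's inequalities give
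$$\frac1m\sum_S\mathbb E_SN_S\le\frac Tm+T\epsilon\sqrt{\frac T{2m}}\le\frac{3T}4.$$
The expected regret is therefore at least $\epsilon T/4$. ∎

### B.2 On the assumptions

**A family of coherent priors.** Take finite domains. Fix the latent law and all mechanisms except $\varphi_Y$, and let $\varphi_Y$ be a jointly measurable centred GP with variance at most $\kappa$. The reward function is linear in $\varphi_Y$, hence Gaussian.

Put $p=J|\mathfrak X_{\mathbf{PA}_Y}|$. Sum $\int e^{\varphi_Y(\mathbf{pa},\mathbf u)^2/(4\kappa)}\nu_{\mathbf c}(d\mathbf u)$ over the cells and the values $\mathbf{pa}$. This sum bounds $\mathbb E[e^{Y^2/(4\kappa)}\mid z]$ for every $z$. Its mean is at most $\sqrt2p$, so it is at most $3p$ with probability at least $1/2$. By Jensen's inequality, Assumption 2 holds with $\sigma^2=4\kappa\log_2(3p)$.

**Models without confounders.** Take finite domains and independent latent variables with one child each. Then $f$ is a polynomial function of
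$$p=|\mathfrak X_{\mathbf{PA}_Y}|+\sum_{V\in\mathbf W}|\mathfrak X_V||\mathfrak X_{\mathbf{PA}_V}|$$
conditional means and probabilities. The image of this map has dimension at most $p$, so it is null under every Gaussian law of larger rank. A coherent prior therefore has rank at most $p$, and $\gamma_T(2B)\le\frac p2\log(1+T)$. With this bound, Appendix A.3 gives regret at most $\mathsf C\sigma\log T\sqrt{pT\log(2A)}$.

**Irregular mechanisms.** Give the $X_j$ and $W_j$ of the ladder the domain $[0,1]$. Let $X_j=U_j$ be uniform, and let $W_j$ be a Borel injection of its observed parents. Then $Y$ can recover all the inputs. Under a hard intervention $a$, the set $\{j:X_j\ne U_j\}$ is almost surely its scope. So $Y$ can identify $a$ and return $f(a)$ plus Gaussian noise, for any prescribed $f$. In this class the independent prior is realisable, so a bound on the response dimension cannot be dropped from Theorem 1.
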